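\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mm}{\operatorname{mmse}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{titlepage}
\vspace*{2cm}
\begin{center}
{\bf Two coupled Gaussian subsystems and optimal broadcasting\\
of correlated sources under bandwidth compression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}
\medskip

A Gaussian source is broadcast over a Gaussian channel with fewer channel uses
than source symbols. Converse bounds are derived from the free energy of two
coupled subsystems. For strongly correlated sources with two variance levels
and an explicit range of noises, they give the whole distortion region exactly,
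at finite signal-to-noise ratio. For a white source they are exact at high
signal-to-noise ratio in two cases: for a weaker receiver when the stronger one
is at Shannon's limit, and for the mean distortion under a class of noise
distributions spread over at most 3~dB.
\end{titlepage}

Sourlas \cite{So} observed that the ferromagnetic phase of Derrida's model
\cite{De} describes an optimal code. Allakhverdian and Saakian \cite{AS}
coupled two such models by a constraint on their configurations in order to
describe correlated sources, and they suggested that generalizations might say
something about broadcast channels.

The basic problem of this kind is to send a Gaussian source to receivers with
different noise levels. With $\rho=1$ channel use per symbol of a white source,
uncoded transmission is optimal for all receivers at once \cite{Go}. For
$\rho\ne1$ there are good hybrid digital-analog codes \cite{MP,RFZ,PPR}, and the
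difficulty lies in the converse. For $\rho>1$ a nontrivial one was found by
Reznic, Feder and Zamir \cite{RFZ}. For a white source and $\rho<1$ (bandwidth
compression) their method only returns Shannon's bound for each receiver
separately; see \cite{PPR}, and \cite{KOP} for the same obstacle in the binary
case. That bound can be reached within a factor $2^\rho$ \cite{TDS1}. For a
correlated pair of sources the region is known when each receiver wants one
member of the pair \cite{TDS2}, and \cite{SCT} treats a vector version. When both
receivers want the whole pair, we know of no converse that matches the
trade-off curve of the codes in \cite{PPR}.

In this work we obtain converse bounds for $\rho<1$ from a system of two coupled
subsystems. Theorem~1 gives the exact distortion region for strongly correlated
sources, for one strong receiver and any number of weak ones whose noises satisfy
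(\ref{cond}). Theorems~2 and~3 concern a white source. They hold at every
signal-to-noise ratio and become exact when it is high. Theorem~2 says how fast
a Shannon-optimal code must degrade when the noise grows. Theorem~3 says that
for noise distributions within 3~dB which satisfy (\ref{law}), the best mean
distortion is Shannon's distortion at the mean noise. These two theorems use a
sharp information inequality (Lemma~2), which may be of independent interest.

\medskip
Let $\rho\in(0,1)$ be rational and $m=\rho n$. The source is
$S=(S_1,S_2)\in\R^m\times\R^{n-m}$. Its coordinates are independent centered
Gaussians, of variance $a$ in $S_1$ and $b\le a$ in $S_2$. The white source has
$a=b=1$. Two unit-variance sources with correlation $r$ that share one channel
use become, after a rotation, the case $\rho=1/2$, $a=1+r$, $b=1-r$.

A code is a map $S\mapsto X\in\R^m$ with $\E|X|^2\le mP$. The receiver with noise
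$N$ has observation and distortion
\begin{equation}
Y_N=X+\sqrt N\,W,\qquad D(N)=\frac1n\mm(S|Y_N),
\end{equation}
where $\mm(U|V)=\E|U-\E[U|V]|^2$. The letters $W,Z$ always denote fresh standard
Gaussian vectors. Distortions $D_j$ at noises $N_j$ are achievable if
$\limsup D(N_j)\le D_j$ for all $j$ along some sequence of codes.

To avoid factors $1/2$, all entropies $h$, mutual informations $I$ and relative
entropies ${\cal D}$ are \emph{twice} their values in nats, and $h$ is shifted so
that $h({\cal N}(0,sI_m))=m\ln s$. Shannon's bound reads
\begin{equation}\label{sh}
D(N)\ge D^*(N)=a^\rho b^{1-\rho}\Big(\frac N{P+N}\Big)^{\rho},
\end{equation}
and it is the optimum for a single receiver when $D^*(N)\le b$.

The strong receiver has noise $N_0$. For a weaker one, with $N=N_0+\delta$, put
\begin{equation}
Y=Y_{N_0},\quad Y'=Y+\sqrt\delta\,W,\quad x=\frac\delta{N_0},\quad
q=\frac{P+N_0}{P+N},\quad D^*=D^*(N_0).
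\end{equation}
We may use $Y'$ in place of $Y_N$. Let $\eta=m\ln(P+N_0)-h(Y)\ge0$ and
$M=\mm(Y|Y')$. The power constraint gives
\begin{equation}\label{ch}
I(S;Y)\le m\ln\frac{P+N_0}{N_0}-\eta,\quad
I(Y;Y')\le m\ln\frac1{1-q},\quad \frac M\delta\ge q(m-\eta).
\end{equation}
The last bound follows from
$m\ln(M/m)\ge h(Y|Y')=h(Y)+m\ln\delta-h(Y')\ge m\ln(q\delta)-\eta$.

All the optima below are attained by one code, built from the same layers as
those of \cite{PPR}. Take $N_1\ge N_0$, $0<R\le b$ and $0\le P_c\le P_a\le P$ with
\begin{equation}\label{base}
(b/R)^{1-\rho}\le\big((P+N_1)/(P_a+N_1)\big)^{\rho}.
\end{equation}
Quantize $S_2$ in two stages, with errors $R$ and
$R'=R(1+P_c/N_0)^{-\rho/(1-\rho)}$. A Gaussian source is successively refinable
\cite{EC}, so the two indices need $(n-m)\ln(b/R)$ and $m\ln(1+P_c/N_0)$ units of
information. Send the sum of three signals.

The first is $S_1$, scaled to power $P_a-P_c$. The second is Costa's dirty-paper
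signal of power $P_c$ against the first \cite{Co1}, and it carries the second
index. It is asymptotically orthogonal to $S_1$, and at noise $N_0$ it conveys any
rate below $m\ln(1+P_c/N_0)$. The third is a word of power $P-P_a$ from an
independent random codebook, and it carries the first index. Nearest-neighbour
decoding recovers it at any rate below the Gaussian capacity, whatever the law of
the remaining signal of power $P_a+N_1$ \cite{La}.

By (\ref{base}), each receiver with $N\le N_1$ can remove the third signal. It then
estimates $S_1$ linearly. After lowering the rates by an arbitrarily small amount
and fixing the codebooks, we achieve, uniformly in $N\le N_1$,
\begin{equation}\label{ach}
D(N)\le\rho a\frac{P_c+N}{P_a+N}+(1-\rho)R,\qquad
D(N_0)\le\rho a\frac{P_c+N_0}{P_a+N_0}+(1-\rho)R'.
\end{equation}

\medskip
We turn to the coupled system. Let $(g,Y)\in\R^n\times\R^m$ have any joint law
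with finite second moments, let $d,\delta>0$, and put
\begin{equation}\label{u}
u(t)=I\Big(g,Y;\ \sqrt{t/d}\,g+Z,\ \sqrt{(1-t)/\delta}\,Y+W\Big),\qquad 0\le t\le1.
\end{equation}
Up to normalization and a linear term, $u$ is the free energy of two subsystems
with independent Gaussian disorder and a ferromagnetic bias. The joint law of
$(g,Y)$ plays the part of the connectivity matrix of \cite{AS}. If $g$ and $Y$ each
take orthogonal values of equal length, this is the ferromagnetic model of
\cite{AS} on the Nishimori line.

\begin{lemma}
Let $Y'=Y+\sqrt\delta\,W$, $F=\mm(g|Y')$ and $M=\mm(Y|Y')$. Put $n_\alpha=n$ for
$0<\alpha\le1$ and $n_\alpha=m$ for $\alpha>1$. Then
\begin{equation}\label{L1}
I(g;g+\sqrt d\,Z)\le I(Y;Y')+\alpha\Big(\frac Fd-\frac M\delta\Big)
+n_\alpha(\alpha-1-\ln\alpha).
\end{equation}
\end{lemma}

\noindent{\it Proof.} By truncation we may assume that $(g,Y)$ is bounded. Indeed,
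the truncated laws converge in total variation with uniformly integrable squares,
so $F$ and $M$ converge, and the information of a Gaussian channel is continuous
in its input in $L^2$ \cite{PW}.

Let $C$ be the posterior covariance of $(g,Y)$ in (\ref{u}), and let
$T=C^{1/2}\,{\rm diag}(I_n/d,-I_m/\delta)\,C^{1/2}$. The formulas for the first two
derivatives of mutual information \cite{GSV,PP} are
\[
u'=\E\tr T,\qquad u''=-\E\tr T^2 .
\]
Put $w(t)=(1-t)(\alpha+(1-\alpha)t)$, so that $1+w'=2(1-\alpha)(1-t)$. Then
\[
u(1)-u(0)-\alpha u'(0)=\int_0^1\E\tr\big[(1+w')T-wT^2\big]\,dt .
\]
An eigenvalue of $T$ contributes at most $(1+w')^2/4w$ to the trace, and its
contribution can be positive only if it has the sign of $1-\alpha$. The matrix $T$
has at most $n$ positive and at most $m$ negative eigenvalues. Finally
$\int_0^1(1+w')^2/(4w)\,dt=\alpha-1-\ln\alpha$. \qed

For $\alpha=1$ this is the known concavity of $u$ \cite{PP}. The use of the
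dimension is modelled on Costa's concavity of entropy power \cite{Co2}. We shall
apply the lemma with the roles of source and channel exchanged. The strong
receiver's estimate $\E[S|Y]$ will be the transmitted signal, and its estimation
error will be the noise.

\medskip
Consider first the correlated sources. Put
\begin{equation}
d_0=\frac{aN_0}{P+N_0},\qquad k=\frac b{d_0}.
\end{equation}
If $k\le1$, sending $S_1$ uncoded is optimal for every $N\ge N_0$, so let $k>1$. For
$d_0\le d_1\le D^*$ define $d_2$ by $d_1^\rho d_2^{1-\rho}=D^*$. Then
$d_0\le d_1\le d_2\le b$. With $R=b$, $P_a=P$ and $d_1=a(P_c+N_0)/(P+N_0)$, the code
(\ref{ach}) achieves
\begin{equation}\label{curve}
\Delta_0(d_1)=\rho d_1+(1-\rho)d_2,\qquad
\Delta_N(d_1)=\rho\big[(1-q)a+qd_1\big]+(1-\rho)b
\end{equation}
at noise $N_0$ and at each $N>N_0$.

\begin{theorem}
Let $k>1$, and let each of the noises $N_1,\dots,N_J>N_0$ satisfy
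\begin{equation}\label{cond}
q\ge\tfrac12,\qquad qx\ge k^2\sqrt x+2k .
\end{equation}
Then $(D_0,D_1,\dots,D_J)$ is achievable at $(N_0,N_1,\dots,N_J)$ if and only if
there is $d_1\in[d_0,D^*]$ such that
\[
D_0\ge\Delta_0(d_1),\qquad D_j\ge\Delta_{N_j}(d_1)\quad(j=1,\dots,J).
\]
For $D_0=D^*$ the same holds with (\ref{cond}) replaced by $(1-q)a>b+D^*$.
\end{theorem}

For example, two sources with correlation $99/101$ and $P=199N_0$ have $k=2$, and
(\ref{cond}) holds for $41N_0\le N\le201N_0$.

\medskip\noindent{\it Proof.} Only the converse remains. Fix a code, one weak
receiver, and $d_1\in[d_0,D^*]$. Let $A_i$ and $B_i$ be the mean square errors per
coordinate of $S_i$ given $Y$ and given $Y'$, respectively. Put $f_1=\E[S_1|Y]$ and
\begin{align*}
K&=\E\,{\cal D}\big(P_{S_1|Y,S_2}\,\|\,{\cal N}(f_1,d_1I)\big)
 =m\ln d_1+m(A_1/d_1-1)-h(S_1|Y,S_2),\\
L&=m(A_1/d_1-1)+(n-m)(A_2/d_2-1),\\
Q&=m\big[B_1-(1-q)a-qA_1\big].
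\end{align*}
By (\ref{ch}), $h(S|Y)\ge m\ln d_1+(n-m)\ln d_2+\eta$. Also
$h(S_2|Y)\le(n-m)(\ln d_2+A_2/d_2-1)$. Hence
\begin{equation}\label{KL}
0\le K+\eta\le L .
\end{equation}

Our first bound on $Q$ is the classical entropy power argument \cite{Be}. Define
$v$ by $h(Y|S_1)=m\ln v$, and let $\tilde d=av/(P+N_0)$. The conditional entropy
power inequality gives $h(Y'|S_1)\ge m\ln(v+\delta)$. Therefore
\[
m\ln B_1\ge h(S_1)+h(Y'|S_1)-h(Y')\ge m\ln\big[(1-q)a+q\tilde d\,\big].
\]
Moreover $m\ln(v/N_0)=I(X;Y|S_1)\ge I(S_2;Y)\ge(n-m)\ln(b/A_2)$, which is the same
as $m\ln(\tilde d/d_1)+(n-m)\ln(A_2/d_2)\ge0$. Since $\ln s\le s-1$, we get
$m(A_1-\tilde d)\le d_1L$, and so
\begin{equation}\label{epi}
Q\ge-qd_1L .
\end{equation}

This says nothing about what the weak receiver may learn of $S_2$. For that we
use Lemma~1. Take $\tau>0$ such that the denominator below is positive, and put
\begin{equation}\label{par}
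\lambda=\frac b{(1-q)a-q\tau-d_1},\qquad d=\lambda(d_1+\tau),\qquad
V=b+d=\lambda(1-q)(a+\tau).
\end{equation}
In our units Talagrand's inequality \cite{Ta} says that a law $\mu$ can be coupled
with a Gaussian law $\gamma$ of covariance $d_1I$ at mean square distance at most
$d_1{\cal D}(\mu\|\gamma)$. Apply it conditionally on $(Y,S_2)$. We obtain
$S_1^G=f_1+\sqrt{d_1}\,Z_0$, with $Z_0$ standard Gaussian and independent of
$(Y,S_2)$, such that $\E|S_1-S_1^G|^2\le d_1K$.

By convexity of relative entropy, the law of
$U=(S_1^G+\sqrt\tau Z_1,\,S_2+\sqrt d\,Z_2)$ has relative entropy at most
$d_1K/\tau$ with respect to the Gaussian law of
$(S_1+\sqrt\tau Z_1,\,S_2+\sqrt d\,Z_2)$. As $\E|S_1^G|^2=m(a-A_1+d_1)$, this means
\[
h(U)\ge m\ln(a+\tau)+(n-m)\ln V-m\frac{A_1-d_1}{a+\tau}-\frac{d_1K}\tau .
\]
Multiplying the first block of $U$ by $\sqrt\lambda$ gives a vector with the law of
$g+\sqrt d\,Z$, where $g=(\sqrt\lambda f_1,S_2)$. Thus
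\[
I(g;g+\sqrt d\,Z)\ge n\ln\frac Vd+m\ln\frac1{1-q}
-m\frac{A_1-d_1}{a+\tau}-\frac{d_1K}\tau .
\]
For this $g$ we have $F=\lambda m(B_1-A_1)+(n-m)B_2$. Lemma~1 with $\alpha=d/V$ and
the bounds (\ref{ch}) yield
\[
F\ge nb+qd(m-\eta)-\lambda m(1-q)(A_1-d_1)-Vd_1K/\tau .
\]
Since $b+qd=\lambda(1-q)(a-d_1)$, this is
\begin{equation}\label{key}
\lambda Q+(n-m)(B_2-b)\ge-qd\,\eta-\frac{Vd_1}\tau K .
\end{equation}

Now assume (\ref{cond}). We have $(1-q)a=qxd_0$, and we choose
$\tau=\sqrt{xd_0d_1}$. From $d_0\le d_1\le d_2\le kd_0$ it follows that
\[
\frac1\lambda\ge\frac{qx-\sqrt{kx}-k}{k}\ge1+(k-1)\sqrt x,\qquad
\frac{\tau(d_2-d_1)}{d_1^2}\le(k-1)\sqrt x .
\]
So $0<\lambda\le1$ and $\lambda\tau(d_2-d_1)\le d_1^2$. Because $q\ge1/2$, we also have
$Vd_1/\tau=\lambda[(1-q)d_1+q\tau]\le qd$. Add (\ref{key}) to $1-\lambda$ times
(\ref{epi}) and use (\ref{KL}). The result is
\[
n\big[D(N)-\Delta_N(d_1)\big]\ge q\big[m(A_1-d_1)-(d_1+\lambda\tau)L\big].
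\]
On the other hand, by the definition of $L$,
\begin{equation}\label{D0}
n\big[D(N_0)-\Delta_0(d_1)\big]=d_2L-m(A_1-d_1)\frac{d_2-d_1}{d_1}.
\end{equation}
If $d_1<D^*$, then $d_1<d_2$, and we can eliminate $A_1$:
\begin{equation}\label{line}
D(N)-\Delta_N(d_1)+\frac{qd_1}{d_2-d_1}\big[D(N_0)-\Delta_0(d_1)\big]
\ge\frac{qL}n\Big(\frac{d_1^2}{d_2-d_1}-\lambda\tau\Big)\ge0 .
\end{equation}

Let $(D_0,\dots,D_J)$ be achievable, so $D_0\ge D^*=\Delta_0(D^*)$. If
$D^*<D_0\le\Delta_0(d_0)$, choose $d_1$ with $\Delta_0(d_1)=D_0$ and apply
(\ref{line}) to each weak receiver. If $D_0=D^*$, apply (\ref{line}) and let
$d_1\uparrow D^*$. If $D_0>\Delta_0(d_0)$, take $d_1=d_0$. In that case
$\Delta_N(d_0)=\rho aN/(P+N)+(1-\rho)b$ is the optimum for a single receiver, by
reverse water-filling, since $aN/(P+N)\ge(1-q)a\ge b$.

For the last assertion take $d_1=d_2=D^*$ and $\tau$ so small that
$0<\lambda\le1$. If $D(N_0)\to D^*$, then (\ref{D0}) and (\ref{KL}) show that $L/n$,
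$K/n$ and $\eta/n$ tend to zero. Then $A_1\to d_1$, because
$K\ge m(A_1/d_1-1-\ln(A_1/d_1))$. The same combination of (\ref{key}) and
(\ref{epi}) gives $\liminf D(N)\ge\Delta_N(D^*)$. \qed

In this proof we could add noise to $S_1$ alone, because we knew which part of
the source should be sent in analog form. For a white source no subspace is
singled out, and the estimation error has to be made Gaussian in another way.

\begin{lemma}
Let $S\in\R^n$ have finite second moment, let $Y$ be any random vector, and put
$f=\E[S|Y]$ and $K=\E\,{\cal D}(P_{S|Y}\|{\cal N}(f,I))$. For every $\theta>1$,
\begin{equation}\label{L2}
I(S;Y)\le I\big(f;\sqrt{\Gamma(\theta)}\,f+Z\big)+\theta K,\qquad
\Gamma(\theta)=e\,(1-1/\theta)^{\theta-1}.
\end{equation}
\end{lemma}

The constant cannot be lowered. Equality is approached when $f$ is Gaussian of
large variance and $S-f$ is an independent Gaussian of variance $1-1/\theta$.

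\medskip\noindent{\it Proof.} We may assume $K=\E|S-f|^2-n-h(S|Y)<\infty$. Along
finer and finer finite quantizations of $Y$, the quantities $I(S;Y)$ and $K$
converge, and $f$ converges in $L^2$. So let $Y$ take finitely many values $i$, with
probabilities $\nu_i>0$. Write $p=1-1/\theta$.

We first maximize $I(S;Y)-\theta K$ over all joint laws with given $\nu_i$ and given
conditional means $f_i$. This amounts to maximizing
$(1-p)h(S)+p\,h(S|Y)-\E|S|^2$. For $\Phi_i\in\R^n$ and $c_i\in\R$ put
\[
\psi_i(s)=\exp\big[(\langle s,\Phi_i\rangle+c_i-|s|^2/2)/p\big],\qquad
\Psi=\sum_i\psi_i .
\]
The function $\int\Psi^p\,ds-\sum_i\nu_i(c_i+\langle f_i,\Phi_i\rangle)$ of $(\Phi,c)$
is coercive, because $\int\Psi^p\ge\sum_i\nu_ie^{c_i+|\Phi_i|^2/2}$. At its minimum,
$\pi(s,i)=\psi_i\Psi^{p-1}$ is a joint density with the required $\nu_i$ and $f_i$.
Its marginal is $\pi(s)=\Psi^p$, and
\[
(1-p)\ln\pi(s)+p\ln\pi(s,i)=\langle s,\Phi_i\rangle+c_i-|s|^2/2 .
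\]
By nonnegativity of relative entropy, $\pi$ is a maximizer.

We now bound $K$ under $\pi$. Write $\Phi=\Phi_Y$ and
$\zeta=\frac{1-p}p(\Phi-\E[\Phi|S])$. Direct differentiation gives
\[
\nabla\ln\pi(S|Y)=-S+\Phi+\zeta,\qquad
-\nabla^2\ln\pi(S|Y)=I+\Omega,\qquad \Omega=\frac{1-p}{p^2}\,{\rm Cov}(\Phi|S).
\]
Integration by parts gives $f-\Phi=\E[\zeta|Y]$ and
$\E\langle S-f,-S+\Phi+\zeta\rangle=-n$. Put $y_0=n-\E|S-f|^2$. As $\E[\zeta|S]=0$,
\begin{equation}\label{y0}
y_0=\E\langle f,\zeta\rangle=\E\langle\Phi,\zeta\rangle+\E|f-\Phi|^2\ge p\,\E\tr\Omega .
\end{equation}

Let $C_\gamma$ be the covariance of $S$ given $Y$ and $\gamma S+\beta_\gamma$, where
$\beta$ is a Brownian motion, and let $\langle\cdot\rangle$ be the corresponding
conditional expectation. The Cram\'er--Rao and Brascamp--Lieb \cite{BL}
inequalities give
\[
\big((1+\gamma)I+\langle\Omega\rangle\big)^{-1}\preceq C_\gamma\preceq(1+\gamma)^{-1}I .
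\]
Hence $G=(1+\gamma)I-(1+\gamma)^2C_\gamma$ satisfies
$0\preceq G\preceq\langle\Omega\rangle$. The filtering equation
$dC_\gamma=-C_\gamma^2\,d\gamma+d(\mbox{martingale})$ \cite{El} becomes, in the time
$t=\gamma/(1+\gamma)\in[0,1)$,
\[
dG=G^2\,dt+d(\mbox{martingale}).
\]
The martingales are true ones, since the posteriors are uniformly log-concave.
For $y(t)=\E\tr G$, It\^o's formula and the Cauchy--Schwarz inequality give
\[
y'=\E\tr G^2,\qquad y\,y''\ge2\,\E\tr G\cdot\E\tr G^3\ge2(y')^2 .
\]
If $y_0=0$, then $y\equiv0$ by (\ref{y0}). Otherwise $1/y$ is concave. (Toscani
\cite{To} proved a similar concavity for the reciprocal Fisher information.) We
have $y(0)=y_0$, and $y\le y_0/p$ by (\ref{y0}). Hence $y(t)\le y_0/(1-t+pt)$. The
integral formula for entropy \cite{GSV} is
$-h(S|Y)=\int_0^\infty(\frac n{1+\gamma}-\E\tr C_\gamma)\,d\gamma=\int_0^1y\,dt$. So the
maximizer satisfies
\begin{equation}\label{Kb}
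K\le y_0\Big(\theta\ln\frac1p-1\Big)=-\theta y_0\,(\ln\Gamma)'(\theta).
\end{equation}

Finally fix $\theta_0>1$ and $f$, and let $\ell(\theta)=\Gamma(\theta_0)/\Gamma(\theta)$.
Let $\omega(\theta)$ be the maximum of $I(S;Y)-\theta K$ subject to
$\E[S|Y]=\sqrt\ell\,f$. Rescaling $S$,
\[
\omega(\theta)=\theta n(1+\ln\ell)+\sup_{\E[S|Y]=f}
\big[I(S;Y)+\theta h(S|Y)-\theta\ell\,\E|S-f|^2\big].
\]
The supremum is a finite convex function of $(\theta,\theta\ell)$, so $\omega$ is
locally Lipschitz. Where $\omega'$ exists, it can be computed with the maximizer in
this formula held fixed. It equals $-K+\theta y_0(\ln\ell)'$, which is nonnegative by
(\ref{Kb}). So $\omega$ is nondecreasing.

Since $\omega\ge0$ and $I(S;Y)$ is bounded, the maximizers have $K\to0$ as
$\theta\to\infty$, while $\ell\to\Gamma(\theta_0)$. By Pinsker's inequality their
conditional laws converge in total variation to
${\cal N}(\sqrt{\Gamma(\theta_0)}f_i,I)$. For finite-valued $Y$ this implies
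convergence of $I(S;Y)$. Hence
$\omega(\theta_0)\le I(f;\sqrt{\Gamma(\theta_0)}f+Z)$. \qed

From now on the source is white. Apply Lemma~2 to $S/\sqrt d$ and Lemma~1 to
$g=\sqrt\Gamma\,\E[S|Y]$, where $\Gamma=\Gamma(\theta)$. For every code and all
$d,\alpha>0$, $\theta>1$ we obtain
\begin{equation}\label{master}
I(S;Y)\le I(Y;Y')+\alpha\Big[\Gamma n\frac{D(N)-D(N_0)}d-\frac M\delta\Big]
+n_\alpha(\alpha-1-\ln\alpha)+\theta K_d,
\end{equation}
where $K_d=n\big(\ln d+D(N_0)/d-1\big)+I(S;Y)\ge0$.

The code (\ref{ach}) simplifies when $P\to\infty$ with the noises fixed. Fix $T>0$
and $P_c$, put $R=(T/P)^\rho$, and take equality in (\ref{base}). Then $P_a\sim T/R$,
and the two bounds in (\ref{ach}), multiplied by $P^\rho$, tend to
\begin{equation}\label{high}
T^\rho\Big[\rho\frac{P_c+N}T+1-\rho\Big],\qquad
T^\rho\Big[\rho\frac{P_c+N_0}T+(1-\rho)\Big(\frac{N_0}{P_c+N_0}\Big)^{\rho/(1-\rho)}\Big].
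\end{equation}
For $P_c=0$ this is the tangent to the curve $N^\rho$ at $N=T$.

\begin{theorem}
Let the source be white and $N>N_0$. Put $\varphi(z)=1-\rho+\rho z$ for $z\le1$ and
$\varphi(z)=z^\rho$ for $z\ge1$. At every power $P$, a sequence of codes with
$D(N_0)\to D^*$ has
\begin{equation}\label{deg}
\liminf D(N)/D^*\ge\rho q+\varphi(qx)>D^*(N)/D^* .
\end{equation}
Among families of codes with $P\to\infty$ and $D(N_0)/D^*\to1$, the least possible
value of $\liminf D(N)/D^*$ is exactly
\begin{equation}\label{deg2}
\begin{cases}1-\rho+\rho N/N_0, & N\le2N_0,\\
\rho+(N/N_0-1)^\rho, & N\ge2N_0 .\end{cases}
\end{equation}
\end{theorem}

\noindent{\it Proof.} Take $d=D(N_0)=e^\epsilon D^*$ in (\ref{master}). Then
$I(S;Y)\ge-n\ln d$, and $K_d+\eta\le n\epsilon$ by (\ref{ch}). Using the other two
bounds in (\ref{ch}) and $(1-q)^\rho=(qx)^\rho D^*$, we find
\[
\rho\ln(qx)\le\alpha\Big[\Gamma\Big(\frac{D(N)}{d}-1\Big)-\rho q\Big]
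+\frac{n_\alpha}n(\alpha-1-\ln\alpha)+(1+\theta+\alpha)\epsilon .
\]
Choose $\alpha=(qx)^{-\rho}$ if $qx\ge1$ and $\alpha=1/(qx)$ otherwise. Let
$\epsilon\to0$ and then $\theta\to\infty$, so that $\Gamma\to1$. This gives the first
inequality in (\ref{deg}). With $q\to1$ it also gives the lower bound (\ref{deg2}).
The second inequality in (\ref{deg}) follows from strict concavity of $z^\rho$,
since $D^*(N)/D^*=(q+qx)^\rho$ and $q+qx>1$.

The value (\ref{deg2}) is attained in (\ref{high}). For $N\le2N_0$ take $T=N_0$ and
$P_c=0$. For $N\ge2N_0$ take $T=\delta$ and $P_c+N_0=N_0^\rho\delta^{1-\rho}$. \qed

Next we drop the assumption that some receiver is optimal. Here the exact value
of $\Gamma$ is needed.

\begin{theorem}
Let the source be white. Let the noise $N$ be random, known to the receiver only,
with values in $[N_0,N_1]$, where $N_1\le2N_0$, and with mean $\bar N$. Assume that
$\delta=N-N_0$ satisfies
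\begin{equation}\label{law}
\E\big[\delta\,{\bf 1}_{\{\delta\le s\}}\big]\le\tfrac23\,s\qquad\mbox{for all }s>0 .
\end{equation}
Then every code has
\begin{equation}\label{mean}
\E D(N)\ge\Big(\frac{\bar N}{P+N_1}\Big)^{\rho},
\end{equation}
and the infimum of $\E D(N)$ over all codes is $(1+o(1))(\bar N/P)^\rho$ as
$P\to\infty$.
\end{theorem}

Condition (\ref{law}) holds for every nonincreasing density on $[N_0,N_1]$, for
example when $N$, $\ln N$ or $1/N$ is uniform. For two receivers it says that the
weak one has weight at most $2/3$. Shannon's bound gives only $\E N^\rho$ in place
of $\bar N^\rho$.

\medskip\noindent{\it Proof.} The tangent (\ref{high}) with $T=\bar N$ gives the upper
bound. For (\ref{mean}) we may assume $\bar N>N_0$, by (\ref{sh}). Put $p=N_0/\bar N$
and $\theta=1/(1-p)\ge2$. Then
\begin{equation}\label{pG}
\tfrac23<\tfrac e4\le p\,\Gamma=e(1-1/\theta)^\theta<1 .
\end{equation}
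The function $H(\delta)=h(Y_{N_0+\delta})$ is increasing and concave \cite{Co2}. We have
$I(Y;Y')=H(\delta)-m\ln\delta$ and $M/\delta=m-\delta H'(\delta)$ \cite{GSV}. For
$0<\delta\le N_0$ choose $\alpha=\bar N/(\Gamma\delta)$, which exceeds $1$ by
(\ref{pG}). Then (\ref{master}) becomes
\[
I(S;Y)\le H(\delta)+\frac{\bar N}\Gamma H'(\delta)-m\ln\frac{e\bar N}\Gamma
+\frac{\bar N}\delta\,n\,\frac{D(N)-D(N_0)}d+\theta K_d .
\]
Take $d=\E D(N)$, multiply by $\delta/\bar N$ and average over $\delta$. Since
$\E\delta/\bar N=1-p=1/\theta$, we get
\[
-n\ln d\le p\,I(S;Y)+\E\Big[\frac\delta{\bar N}H(\delta)+\frac\delta\Gamma H'(\delta)\Big]
-(1-p)\,m\ln\frac{e\bar N}\Gamma .
\]
Here $I(S;Y)\le H(0)-m\ln N_0$, and the value of $\Gamma$ gives
\[
p\ln N_0+(1-p)\ln(e\bar N/\Gamma)=\ln\bar N .
\]
Let $\delta_1=N_1-N_0$. As $H'$ is nonnegative and nonincreasing, (\ref{law}) and
(\ref{pG}) imply
\[
\E[\delta H'(\delta)]\le\tfrac23\int_0^{\delta_1}H'(s)\,ds
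\le p\,\Gamma\,[H(\delta_1)-H(0)] .
\]
Also $\E[\delta H(\delta)]/\bar N\le(1-p)H(\delta_1)$. Altogether
\[
-n\ln d\le H(\delta_1)-m\ln\bar N\le m\ln\frac{P+N_1}{\bar N},
\]
which is (\ref{mean}). \qed

Theorem~3 has two further consequences for $N_0<N_1\le2N_0$ and $P\to\infty$. First,
for two receivers, each tangent (\ref{high}) with $P_c=0$ and
$N_0\le T\le N_0+\frac23(N_1-N_0)$ gives a boundary point of the limiting region
of $(P^\rho D(N_0),P^\rho D(N_1))$.

Second, it gives the exact price of not knowing the noise:
\begin{equation}\label{minmax}
\lim_{P\to\infty}\ \inf_{\rm codes}\ \max_{N_0\le N\le N_1}\frac{D(N)}{D^*(N)}
=\Big(\frac T{N_0}\Big)^{\rho}\Big(1-\rho+\rho\frac{N_0}T\Big),\qquad
T=\frac{\int_{N_0}^{N_1}N^{-\rho}\,dN}{\int_{N_0}^{N_1}N^{-1-\rho}\,dN}.
\end{equation}
Indeed, the ratio of the tangent at $T$ to $N^\rho$ has derivative proportional to
$(N-T)N^{-1-\rho}$. It therefore takes its maximum, the right side of
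(\ref{minmax}), at both ends of the interval. Since $T$ is the mean of a decreasing
density, $T\le(N_0+N_1)/2$. So Theorem~3 applies to the law on $\{N_0,N_1\}$ with
mean $T$, and it shows that no code has a smaller ratio at both ends.

\medskip
To conclude, under bandwidth compression the known hybrid codes are optimal in
each of the regimes above, and for a white source the optimal degradation changes
its form at a noise ratio of 2. We have not found the whole region for a white
source, even at high signal-to-noise ratio, and we do not claim that
(\ref{cond}) or (\ref{law}) is necessary. It seems likely that (\ref{high})
describes the whole two-receiver region in that limit. A version of Lemma~2 that
stays sharp when the estimation error has two different variances might give the
missing part.

\end{document}
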